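# Decision Markets Whose Regret Does Not Grow With the Number of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kash, Ruberry and Shnayder proved that a decision market that decides from its final prediction can be made strictly proper if and only if it takes every action with positive probability. We determine what this randomization costs, and show that deciding from the whole trading history makes the cost independent of the number of actions. Suppose there are $n$ actions, utilities lie in $[0,1]$, and each payment and the decision maker's total loss are bounded by one. Experts are myopic and risk-neutral, share a prior, and may skip a trade worth at most $\delta$. We measure regret against the best-informed expert. For proper markets that decide from the final prediction, the optimal worst-case regret is $\Theta(\min\{1,\sqrt{n\delta}\})$. For all proper markets it is $\Theta(\min\{\sqrt{n\delta},\delta^{1/3}\})$. If payments must be path independent, as in a market scoring rule, $\delta^{1/3}$ is replaced by $\min\{1,(\delta\ln(2+n\delta^{1/3}))^{1/3}\}$. Strictly proper markets attain all three rates. One of them has regret $O(\delta^{1/3})$ in every Bayes–Nash equilibrium, even with forward-looking experts whose trading costs and outside interests are at most $\delta$.

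## 1 Introduction

A decision maker who asks a market about several actions will only see the result of one. Predictions about the others cannot be checked, and experts may try to steer the decision toward the action on which they expect to earn the most. Chen, Kash, Ruberry and Shnayder [4] removed this incentive by choosing the action at random and dividing each score by the probability of the chosen action. Their main theorem says that, in their model, a decision rule supports strict incentives for honesty exactly when it gives every action positive probability.

The theorem does not say how large these probabilities must be. Consider a manufacturer choosing among a thousand designs. It could give each unpromising design a minute probability. But payments are limited, so the reward for correcting a prediction about such a design would be minute too, and an expert for whom trading takes any effort would stay silent. If each design instead gets enough probability to make trading worthwhile, the manufacturer runs this risk a thousand times over.

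There is a better option. The market keeps one design in the lead. An expert may replace the leader by paying a small fee and betting that the new design is better than the old. To settle these bets, the manufacturer only needs to risk the designs that have led at some point. Each challenge must improve the leader by at least the fee in expectation, and utility is bounded. So the expected number of leaders is small, however many designs and experts there are.

We make this argument precise and prove that it is optimal. Let $\delta$ be the ratio of the cost of a trade to the largest permitted payment. For myopic, risk-neutral experts with a common prior, we find the least worst-case regret of a proper market, up to absolute constants, for every $\delta\le1$ and every number of actions $n$. In the model of [4] it has order $\min\{1,\sqrt{n\delta}\}$. If the decision may depend on the trading history, it has order $\min\{\sqrt{n\delta},\delta^{1/3}\}$. Thus, at a fixed trading cost, a small regret $r$ requires stakes proportional to $n/r^2$ in the model of [4], while stakes proportional to $1/r^3$ suffice in ours. We also show that keeping the path-independent payments of a market scoring rule loses a logarithmic factor, whose exact order we determine.

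Section 1.1 reviews earlier work, and Section 2 recalls the full support theorem. Section 3 gives our model. Section 4 states the main theorem, constructs the markets, and proves matching lower bounds. Section 5 treats forward-looking experts and experts without a common prior, and Section 6 concludes. Two longer proofs appear in the appendices.

### 1.1 Related work

Hanson introduced decision markets [8] and market scoring rules [9]. Othman and Sandholm [16] identified the incentive problem with deterministic decisions, and Chen and Kash [3] studied randomized decisions with one expert. The closest work to ours is the full support theorem of [4] and its journal version [5]. We take from them the notion of properness and the division of scores by action probabilities. Their necessity result is qualitative, and it assumes that the decision depends only on the final prediction.

Wang and Pfeiffer [19] implement these markets with securities, and show that fair side bets on the action move liability between the traders and the market's creator. We therefore bound the losses of both sides. Randomization can be avoided in other settings. Oesterheld and Conitzer [14] elicit a recommendation by selling an expert shares in the decision maker's utility, and Wang and Pfeiffer [20] score predictions against a proxy. Hudson [11] uses competition between experts who all know the true distributions. One of his rules selects an action on which they disagree, which resembles our use of the history to choose what to risk. Optimal scoring rules for one expert with costly information are studied in [13,17].

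Several of our ingredients are borrowed. Our trades exchange shares like those of [14]. Keeping the status quo until a proposal is clearly better is part of Hanson's futarchy [10], and changing leaders rarely is familiar from online learning [12]. Frongillo and Waggoner [7] use a transaction fee to bound the loss of a private prediction market. Our path-independent market combines the convex duality of [1] with the shifted entropy of [2], and we analyze it by Burkholder's method of special functions (see [15]). Its logarithm is related to the one lost in smoothing a maximum [6,18]. None of our proofs assumes a result from these papers.

## 2 Decision Markets: Background and Notation

Let $\mathcal A=\{1,\dots,n\}$ be the actions, with $n\ge2$, and let $\mathcal O$ be a finite set of outcomes. A *prediction* $P\in\Delta(\mathcal O)^n$ gives a distribution $P_a$ over outcomes for each action $a$. The decision maker has a utility $u:\mathcal O\to[0,1]$ with minimum $0$ and maximum $1$. A lowercase letter denotes a prediction's vector of expected utilities, so $p_a=\sum_oP_{a,o}u(o)$. We write $\max p$ for $\max_ap_a$, and $e_a$ for a standard basis vector.

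In [4], the market opens at $P^0$ and experts report $P^1,\dots,P^T$ in turn. An action $a$ is drawn from a distribution $d=D(P^T)$, and an outcome $o$ is observed. The expert of round $t$ receives
$$S_{a,o}(d,P^t)-S_{a,o}(d,P^{t-1}),$$
where $S$ is a *decision scoring rule*. Theorem 2 of [4] states that some $S$ makes this market strictly proper if and only if $D(P)$ has full support for every $P$.

## 3 Decision Markets With History

### 3.1 Markets

A *history* is a finite sequence $h=(P^0,P^1,\dots)$, and $h^t$ is its part up to round $t$. A *market* consists of:

- an opening prediction $P^0$;
- a closing rule, which specifies the histories after which no further predictions are accepted;
- for each history that can occur, a distribution $D(h)\in\Delta(\mathcal A)$ and a payment $\pi_t(h,a,o)\in\mathbb R$ for each of its rounds $t\ge1$.

Round $t$ is a *pass* if $P^t=P^{t-1}$, and a *trade* otherwise. A pass is paid zero. All rules and strategies are measurable. Under belief $Q$, the expected payment for round $t$ is
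$$V_t(h,Q)=\sum_aD_a(h)\sum_oQ_{a,o}\,\pi_t(h,a,o).$$

The following is Definition 1 of [4], applied to an expert's net payment. It asks that honesty be optimal whatever effect a report has on later reports.

**Definition 1.** *A market is* proper *if $V_t(h,Q)\ge V_t(h',Q)$ whenever $h$ and $h'$ have at least $t$ rounds, they agree before round $t$, and $h$ reports $Q$ in round $t$. It is* strictly proper *if the inequality is strict whenever $h'$ does not report $Q$ in round $t$.*

In a proper market, the expected payment for an honest report does not depend on later rounds. We call it the *gain* and write it $g(h^{t-1},Q)$. It is nonnegative because an expert can pass.

**Definition 2.** *A market has* unit stakes *if $|\pi_t(h,a,o)|\le1$ for every round $t$ and $\sum_t\pi_t(h,a,o)\le1$, for all $h,a,o$.*

We distinguish two special properties. A *final-report* market is one in which $D(h)$ depends only on the last prediction in $h$. A market is *path independent* if
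$$V_t(h,Q)=F(P^t,Q)-F(P^{t-1},Q)$$
for a function $F$ that is affine in $Q$. The markets characterized in Theorem 3 of [4], when their scores are finite, are proper and have both properties.

### 3.2 Experts and Regret

An *environment* consists of a number of rounds $T\ge1$ and a joint distribution of a state $\Theta\in\Delta(\mathcal O)^n$ and signals $\sigma_1,\dots,\sigma_T$. The experts know this distribution, but the market's designer does not. The expert of round $t$ sees $\sigma_t$ and the history. Its report is a function of these, and its belief is
$$Q^t=\mathbb E[\Theta\mid\sigma_t,h^{t-1}].$$
Signals may be arbitrarily correlated and may include private randomness. If the market closes early, the history stays fixed in the remaining rounds. After round $T$, an action $a^*$ is drawn from $D(h^T)$ and an outcome from $\Theta_{a^*}$, using fresh randomness.

Play is *$\delta$-sincere* if, while the market is open, each expert either reports its belief, or passes and has gain at most $\delta$. This describes myopic experts for whom a trade costs at most $\delta$. Writing $\theta$ for the utility vector of $\Theta$, the decision maker's *regret* is
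$$\max_{1\le t\le T}\mathbb E[\max q^t]-\mathbb E[\theta_{a^*}].$$
The benchmark is the value of letting the best-informed expert decide, using both its signal and what it has learned from the market. If some expert knows the state, this is the full-information optimum. Regret is always at most one. A market's *worst-case regret* is the supremum over all environments and all $\delta$-sincere play.

## 4 The Cost of Good Incentives

We can now state the main result. A market may be tuned to $n$, $u$ and $\delta$, but not to the environment.

**Theorem 1.** *Let $n\ge2$, $0<\delta\le1$ and $L=\ln(2+n\delta^{1/3})$. Up to absolute constant factors, the infimum of the worst-case regret over proper markets with unit stakes is*

- *(a) $\min\{1,\sqrt{n\delta}\}$ for final-report markets;*
- *(b) $\min\{1,\sqrt{n\delta},(\delta L)^{1/3}\}$ for path-independent markets;*
- *(c) $\min\{\sqrt{n\delta},\delta^{1/3}\}$ for all markets.*

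*Each rate is attained by a strictly proper market in the corresponding class.*

Sections 4.1 and 4.2 prove the upper bounds, and Section 4.3 proves the lower bounds.

### 4.1 A Construction That Risks Only What Was Traded

Our markets maintain a *portfolio* $x^t\in X$, which is their current recommendation. The set $X$ is either $\{e_1,\dots,e_n\}$ or all of $\Delta(\mathcal A)$. Fix $0<\lambda\le1/4$, $0\le\gamma\le1$, and weights $1\ge w_1\ge w_2\ge\dots>0$. Fix also a continuous *fee* $f:X\times X\to\mathbb R$ such that, for all $x,y,z$,
$$f(x,x)=0,\qquad f(x,z)\le f(x,y)+f(y,z),\qquad f(x,y)-f(x,z)\le\gamma.\tag{1}$$
In particular $|f|\le\gamma$. Set $x^{-1}=e_1$, and for $t\ge0$ choose
$$x^t\in\arg\max_{x\in X}\ \langle x,p^t\rangle-f(x^{t-1},x).\tag{2}$$

After a pass we choose $x^t=x^{t-1}$. This is consistent with (2), since for every $x\in X$,
$$\langle x,p^{t-1}\rangle-f(x^{t-1},x)\le\langle x,p^{t-1}\rangle-f(x^{t-2},x)+f(x^{t-2},x^{t-1})\le\langle x^{t-1},p^{t-1}\rangle.$$
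Other ties are broken lexicographically.

Given a history, let
$$m_a=\max_{t\ge0}x^t_a,\qquad W=\sum_am_a,$$
and let $C$ be the set of actions whose prediction has ever changed. The market closes as soon as $\lambda W\ge1/2$, and its portfolio then stays fixed. Since $W$ starts at one and grows by at most one per round, $\lambda W\le3/4$ always. The decision rule is
$$D_a(h)=\lambda m_a+\frac\lambda n\mathbf 1[a\in C]+\rho\,x^{\rm last}_a,\tag{3}$$
where $x^{\rm last}$ is the last portfolio and $\rho\ge0$ makes the probabilities sum to one.

Let $s(P_a,o)=-\|P_a-e_o\|_2^2/8$. This is the strictly proper quadratic score, scaled to take values in $[-1/4,0]$. When $D_a(h)>0$, the payment is
$$\pi_t(h,a,o)=\frac{\lambda(x^t_a-x^{t-1}_a)(u(o)-\frac12)}{D_a(h)}-\lambda f(x^{t-1},x^t)+\frac{\lambda w_t\big(s(P^t_a,o)-s(P^{t-1}_a,o)\big)}{nD_a(h)}.\tag{4}$$
Otherwise it is zero. We call this a *portfolio market*. The first two terms of (4) reward improvements to the recommendation. The last term only serves to make honesty strictly optimal, and the probability reserved for it in (3) totals at most $\lambda$.

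**Lemma 1.** *A portfolio market is strictly proper and has unit stakes. Its expected payment $V_t(h,Q)$ depends on $h$ only through $h^t$, and*
$$g(h^{t-1},Q)-V_t(h,Q)\ge\lambda\big(\max q-\langle x^t,q\rangle-\gamma\big).\tag{5}$$

*Proof.* If $D_a(h)=0$, both numerators in (4) vanish. Hence
$$V_t(h,Q)=\lambda\big(\langle x^t-x^{t-1},q\rangle-f(x^{t-1},x^t)\big)+\frac{\lambda w_t}n\sum_{a,o}Q_{a,o}\big(s(P^t_a,o)-s(P^{t-1}_a,o)\big).\tag{6}$$
This does not involve later rounds. The report $P^t=Q$ maximizes the first term by (2) and uniquely maximizes the second, so the market is strictly proper.

Let $b$ maximize $q_b$. For the honest report, the first term of (6) is at least $\lambda(q_b-\langle x^{t-1},q\rangle-f(x^{t-1},e_b))$. Subtracting its value for the actual report and using (1) gives (5).

Since $|x^t_a-x^{t-1}_a|\le m_a$, the three terms of (4) have absolute values at most $1/2$, $1/4$ and $1/4$. Their sums over $k$ rounds have the same upper bounds. The first sum telescopes. For the second, $\sum_tf(x^{t-1},x^t)\ge f(x^0,x^k)\ge-\gamma$. For the third, write $s_t=s(P^t_a,o)$ and replace $w_{k+1}$ by zero. Then
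$$\sum_{t=1}^kw_t(s_t-s_{t-1})=\sum_{t=1}^k(w_t-w_{t+1})(s_t-s_0)\le\tfrac14.\qquad\square$$

Rule (3) need not have full support. It never takes an action that has appeared in no portfolio and whose prediction has never changed. This does not contradict [4], because (3) is not a function of the final prediction.

Define the *shortfall* of round $t$ to be $\varepsilon_t=g(h^{t-1},Q^t)-V_t(h^t,Q^t)$ if the market is open in that round, and zero otherwise. Under $\delta$-sincere play, $\varepsilon_t\le\delta$. From now on $W$ denotes its value at the final history.

**Lemma 2.** *In a portfolio market, under any play with $\mathbb E\varepsilon_t\le\delta'$ and $\mathbb E\varepsilon_T\le\delta'$,*
$$\mathbb E[\max q^t]-\mathbb E[\theta_{a^*}]\le2\gamma+\frac{2\delta'}\lambda+6\lambda\,\mathbb EW.$$

*Proof.* By Markov's inequality, the closing rule is triggered with probability at most $2\lambda\mathbb EW$. The expert of round $j$ knows $x^j$, so $\mathbb E\langle x^j,q^j\rangle=\mathbb E\langle x^j,\theta\rangle$. For $j\in\{t,T\}$, inequality (5) therefore gives
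$$\mathbb E[\max q^j]\le\mathbb E\langle x^j,\theta\rangle+\gamma+\delta'/\lambda+2\lambda\mathbb EW.$$
The last expert knows $x^t$, so
$$\mathbb E\langle x^t,\theta\rangle=\mathbb E\langle x^t,q^T\rangle\le\mathbb E[\max q^T].$$
Finally, $\rho\ge1-\lambda W-\lambda\ge1-2\lambda W$, so
$$\mathbb E\langle x^T,\theta\rangle\le\mathbb E[\theta_{a^*}]+2\lambda\mathbb EW.$$
Chaining these inequalities proves the lemma. $\square$

### 4.2 Three Optimal Markets

It remains to choose fees that keep $\mathbb EW$ small. We begin with a market in the model of [4].

**The final-report market.** Let $X=\{e_1,\dots,e_n\}$, $f=0$, $\gamma=0$, $w_t=1$ and $\lambda=\min\{\sqrt{\delta/n},1/(2n)\}$. Modify the construction so that the market never closes early and
$$D_a(h)=\lambda+\lambda/n+(1-\lambda(n+1))\,x^{\rm last}_a.$$
Here $x^t$ depends only on $P^t$, so this is a path-independent final-report market. Lemma 1 still holds, since its proof uses only $D_a(h)\ge\lambda m_a+(\lambda/n)\mathbf 1[a\in C]$.

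The proof of Lemma 2, with no closing event and with $\rho=1-\lambda(n+1)$, bounds the regret by $2\delta/\lambda+\lambda(n+1)$. This is at most $4\sqrt{n\delta}$ when $n\delta\le1/4$. Regret never exceeds one, so in every case it is at most $\min\{1,4\sqrt{n\delta}\}$. This proves the upper bound in (a).

**The challenge market.** For $\delta\le1/8$, let
$$X=\{e_1,\dots,e_n\},\quad f(x,y)=\gamma\mathbf 1[x\ne y],\quad\gamma=2\delta^{1/3},\quad\lambda=\delta^{2/3},\quad w_t=2^{-t}.$$
Call round $t$ a *challenge* if $x^t\ne x^{t-1}$, and let $K$ be the number of challenges. Then $W\le1+K$.

A challenge is a trade, so under $\delta$-sincere play it is honest, and (2) gives $\langle x^t-x^{t-1},q^t\rangle\ge\gamma$. Therefore
$$\gamma\,\mathbb EK\le\sum_t\mathbb E\langle x^t-x^{t-1},q^t\rangle=\mathbb E\langle x^T-x^0,\theta\rangle\le1.$$
By Lemma 2, the regret is at most
$$2\gamma+2\delta/\lambda+6\lambda(1+1/\gamma)\le12\,\delta^{1/3}.$$
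For $\delta>1/8$, every market has regret at most $2\delta^{1/3}$. Together with the final-report market, this proves the upper bound in (c).

**The entropic market.** A path-independent market cannot charge a fee for a round trip, so it must move its portfolio gradually instead. For $\beta,\eta>0$, define
$$\psi(x)=\int_0^x\ln(1+v/\beta)\,dv,\qquad\Psi(x)=\sum_a\psi(x_a).$$
Let $x(p)$ be the unique maximizer of $\eta\langle x,p\rangle-\Psi(x)$ over $\Delta(\mathcal A)$. The following maximal inequality takes the place of counting challenges. Its proof is in Appendix A.

**Lemma 3.** *For every martingale $z^0,\dots,z^T$ with values in $[0,1]^n$,*
$$\mathbb E\sum_a\max_tx_a(z^t)\le2+2n\beta+6\eta.$$

Put $N=n\delta^{1/3}$ and $r=(\delta L)^{1/3}$. If $N<1$ or $r>1/2$, the final-report market already attains rate (b). Otherwise, let $X=\Delta(\mathcal A)$, $w_t=1$ and
$$\beta=\frac1{1+N},\quad\eta=\frac Lr,\quad f(x,y)=\frac{\Psi(y)-\Psi(x)}\eta,\quad\gamma=r,\quad\lambda=\frac\delta r.$$
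On the simplex, $0\le\Psi\le\ln(1+1/\beta)=L$, so (1) holds. Also $L\ge1$, so $\lambda=r^2/L\le1/4$. We have $x^t=x(p^t)$, and (6) shows that the market is path independent.

Consider the martingale $z^t=\mathbb E[\theta\mid h^t]$. For $t\ge1$ it equals $\mathbb E[q^t\mid h^t]$. The history $h^t$ determines whether round $t$ is a trade. If it is, then $q^t=p^t$, and hence $z^t=p^t$. Every portfolio is therefore either $x(p^0)$ or one of the $x(z^t)$.

Since $\eta=L^{2/3}\delta^{-1/3}\ge\max\{1,n\beta\}$, Lemma 3 gives
$$\mathbb EW\le3+2n\beta+6\eta\le11\eta.$$
As $\lambda\eta=r$, Lemma 2 bounds the regret by $70r$. Together with the final-report market, this proves the upper bound in (b).

### 4.3 Proper Markets Must Risk What They Reward

Fix a proper market with unit stakes and worst-case regret $R$. Choose outcomes $o_0,o_1$ with utilities $0$ and $1$. We identify $p\in[0,1]^n$ with the prediction supported on these outcomes that has utility vector $p$. We list histories without their opening prediction.

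**Lemma 4.** *Let $h=(p^1,\dots,p^k)$ be a history and let $2\le t\le k$. Let $v$ be the gradient of the affine function $V_t(h,\cdot)$ on $[0,1]^n$. Then*
$$g(h^{t-1},p^t)\le\langle v,p^t-p^{t-1}\rangle\qquad\text{and}\qquad|v_a|\le2D_a(h)\text{ for every }a.$$

*Proof.* An expert who believes $p^{t-1}$ reports honestly by passing, so properness gives $V_t(h,p^{t-1})\le0$. Thus
$$g(h^{t-1},p^t)=V_t(h,p^t)\le V_t(h,p^t)-V_t(h,p^{t-1}).$$
The second claim follows from $v_a=D_a(h)\big(\pi_t(h,a,o_1)-\pi_t(h,a,o_0)\big)$. $\square$

Lemma 4 is a quantitative form of the necessity of full support. In a strictly proper market, a trade on action $a$ alone forces $D_a>0$ after every continuation. A final-report rule cannot tell whether such a trade occurred, so it must always risk $a$.

To bound other markets, we need histories that contain many such trades and occur with constant probability. Call a sequence $p^1,\dots,p^k\in[\frac14,\frac34]^n$ *short* if
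$$\sum_{t=2}^k\|p^t-p^{t-1}\|_\infty\le\tfrac54.$$
Let $\kappa=e^{-5}$, $c=(\frac12,\dots,\frac12)$ and $p^*=(\frac14,\dots,\frac14,\frac34)$.

**Lemma 5.** *Suppose $0<r\le1/8$ and $R\le\kappa r/4$. Let $h$ be a short sequence.*

1. *The market accepts all of $h$ and is still open after it.*
2. *If $h$ ends at $p^*$, then $\sum_{a<n}D_a(h)\le r/2$.*
3. *Suppose $h$ ends at $c$. If $Z$ is a finitely valued random vector with $\mathbb EZ=c$, $\|Z-c\|_\infty\le r$ and $\mathbb E\max Z\ge(1+r)/2$, then $\mathbb E\,g(h,Z)\ge\delta/8$.*

*Proof.* Write $h=(p^1,\dots,p^k)$. We construct a martingale starting at $p^1$. Suppose it has followed $h$ through $p^{t-1}$, and let $\alpha_t=\|p^t-p^{t-1}\|_\infty$. With probability $1/(1+4\alpha_t)$ it moves to $p^t$. Otherwise it moves to
$$p^{t-1}-\frac{p^t-p^{t-1}}{4\alpha_t}\in[0,1]^n$$
and stays there. Each step has mean zero. The event $E$ that the martingale follows all of $h$ has probability at least $\exp(-4\sum_t\alpha_t)\ge\kappa$.

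We may stop after round $k$. Alternatively, we may add one round in which, on $E$, the martingale moves to any given finitely valued $Z\in[0,1]^n$ with mean $p^k$. In either case, let $\theta$ be its final value and let $\sigma_t$ be its trajectory through round $t$. The experts' beliefs are then the values of the martingale.

Let the first $k$ experts report honestly. Let the additional expert pass if its gain is at most $\delta$, and report honestly otherwise. This play is $\delta$-sincere. The last expert knows $\theta$, and $\max\theta-\theta_{a^*}\ge0$ always, so
$$\mathbb E[\max\theta-\theta_{a^*}\mid E]\le R/\kappa\le r/4.\tag{7}$$

For part 1, let $Z$ have independent $\{0,1\}$-valued coordinates. Considering a largest coordinate of $p^k$ and any other coordinate shows that $\mathbb E\max Z\ge\max p^k+1/16$. If the market closed by the end of $h$, its decision on $E$ would be independent of $Z$. The left side of (7) would then be at least $1/16>r/4$, a contradiction.

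For part 2, stop after round $k$. The left side of (7) is $\frac12\sum_{a<n}D_a(h)$.

For part 3, let $d$ be the decision after $h$ followed by a pass, and put $Y=\max Z-\langle d,Z\rangle$. Then $0\le Y\le2r$ and $\mathbb EY\ge r/2$. By (7),
$$\mathbb E\big[Y\,\mathbf 1[g(h,Z)\le\delta]\big]\le r/4.$$
Hence $\Pr[g(h,Z)>\delta]\ge1/8$. Gains are nonnegative, so the claim follows. $\square$

*Proof of the lower bounds in Theorem 1.* We show that $R$ is at least $\kappa/32$ times the stated rate. The rates are at most one, so assume $R\le\kappa/32$. It suffices to show that every $r\in(0,1/8]$ with $R\le\kappa r/4$ is at least one eighth of the rate.

Let $h$ be a short sequence ending at $c$, and let $a$ be any action. Apply part 3 of Lemma 5 to $Z=c\pm re_a$ with a fair sign. For at least one sign, the report $c\pm re_a$ has gain at least $\delta/8$. Call this report a *test of $a$*. By Lemma 4, every short sequence $h'$ that extends $h$ followed by this test satisfies
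$$D_a(h')\ge\frac\delta{16r}.\tag{8}$$

For (a), consider for each $a<n$ the short sequence consisting of $c$, a test of $a$, and $p^*$. A final-report market makes the same decision after all of these sequences. By (8) and part 2 of Lemma 5, $(n-1)\delta/(16r)\le r/2$. Thus $r\ge\sqrt{n\delta}/4$.

For (c), let
$$M=\min\{n-1,\lfloor1/(2r)\rfloor\}\ge\min\{n/2,\,1/(4r)\}.$$
Start at $c$. For $a=1,\dots,M$ in turn, append a test of $a$, chosen for the history so far, and then return to $c$. Finish at $p^*$. The total length is $2rM+1/4\le5/4$, so the sequence is short. By (8) and part 2 of Lemma 5, $M\delta\le8r^2$. Therefore
$$r\ge\tfrac14\min\{\sqrt{n\delta},\delta^{1/3}\}.\tag{9}$$

For (b), each test is replaced by a tournament among a group of actions. Appendix B gives the proof. $\square$

## 5 Extensions

We now vary the assumptions on experts. The challenge market's guarantee survives without myopia, but no guarantee independent of $n$ survives arbitrary beliefs.

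### 5.1 Forward-Looking Experts With Outside Interests

Assign the rounds to finitely many risk-neutral experts according to any fixed schedule. Each expert remembers its earlier signals. Its utility is its total payment, minus a cost in $[0,\delta]$ for each trade, plus an outside payoff in $[0,\delta]$. The outside payoff may depend on the action, the outcome, the state and the signals. Such an expert may bluff, withhold information, or trade to influence the decision.

**Theorem 2.** *Let $0<\delta\le1/8$. For every number of actions, every environment and every schedule, the challenge market has regret at most $19\delta^{1/3}$ in every Bayes–Nash equilibrium of this game.*

*Proof.* Conditional on the state, the signals and the history, the expected payment for round $t$ is $V_t(h^t,\Theta)$. By Lemma 1, a deviation therefore leaves the expected payments for earlier rounds unchanged.

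Let $t$ be some expert's last round. The expert could deviate by reporting $Q^t$ whenever the market is open in that round. This raises its expected payment by $\mathbb E\varepsilon_t$. It adds at most $\delta$ in costs and loses at most $\delta$ in outside payoff. Hence $\mathbb E\varepsilon_t\le2\delta$.

Round $T$ is a last round. By Jensen's inequality, $\mathbb E[\max q^t]$ is nondecreasing over the rounds of any one expert, so the benchmark is also attained at a last round. Lemma 2 now bounds the regret by
$$2\gamma+4\delta/\lambda+6\lambda(1+\mathbb EK).\tag{10}$$

It remains to bound the number $K$ of challenges. Let $\tau_i$ be the round of expert $i$'s first challenge, or $\infty$ if there is none. Let $Y_i$ be the sum of $V_t(h^t,\Theta)$ over its rounds $t\ge\tau_i$ in which the market is open.

The expert could follow its strategy until that strategy first calls for a challenge, and pass from then on. This deviation forfeits $Y_i$ and adds no costs. It changes nothing when $\tau_i=\infty$, and otherwise loses at most $\delta$ in outside payoff. In equilibrium, then,
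$$\mathbb EY_i\ge-\delta\Pr[\tau_i<\infty].$$
At most $K$ experts challenge, so $\sum_i\mathbb EY_i\ge-\delta\,\mathbb EK$.

Every challenge is counted in $\sum_iY_i$, and the first term of (6) vanishes in all other rounds. The second term of (6) is at most $\lambda w_t/4$. Since $\sum_tw_t\le1$ and $\lambda\gamma=2\delta$,
$$\sum_iY_i\le\lambda\langle x^T-x^0,\theta\rangle-\lambda\gamma K+\frac\lambda4\le\frac{5\lambda}4-2\delta K.$$
Combining the two bounds gives $\mathbb EK\le5\lambda/(4\delta)$. Thus (10) is at most $(4+4+3+7.5)\,\delta^{1/3}$. $\square$

Theorem 2 does not assert that every such game has an equilibrium. One does exist when each expert has a single round, a known cost and no outside payoff: each reports honestly if its gain exceeds its cost, and otherwise passes.

### 5.2 Experts With Arbitrary Beliefs

Our markets are strictly proper for arbitrary beliefs, but the bounds on $\mathbb EW$ use a common prior. Some such assumption is necessary.

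**Corollary 1.** *Let the beliefs $Q^1,\dots,Q^T$ be arbitrary, let play be $\delta$-sincere, and measure regret by $\max q^T-\langle D(h^T),q^T\rangle$. The infimum of the worst-case regret over proper markets with unit stakes then has order $\min\{1,\sqrt{n\delta}\}$.*

*Proof.* The final-report market has regret at most $\delta/\lambda+\lambda(n+1)$ by (5). This gives the upper bound as in Section 4.2.

For the lower bound, every sequence of beliefs is now possible. So (7), and with it Lemma 5, holds with $\kappa=1$ and no restriction on length. The argument for (c) can take $M=n-1$, which gives $r\ge\sqrt{n\delta}/4$. $\square$

## 6 Conclusion

A market that decides from its final prediction must risk every action in order to reward trades that may never have happened. A market that uses its history can match its risks to the trades that did happen. For proper markets with bounded stakes and $\delta$-sincere experts who share a prior, this improves the optimal regret from order $\min\{1,\sqrt{n\delta}\}$ to order $\min\{\sqrt{n\delta},\delta^{1/3}\}$. Path independence gives back a logarithmic factor.

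Several questions remain. We have not optimized the constants. Our lower bounds concern proper markets, and mechanisms that let an expert's expected payment depend on later reports may do better in equilibrium. Finally, the decision maker must still commit to a random decision, so the credibility problem raised in [4] is not resolved here.

## A Proof of Lemma 3

**Lemma 3.** *For every martingale $z^0,\dots,z^T$ with values in $[0,1]^n$,*
$$\mathbb E\sum_a\max_tx_a(z^t)\le2+2n\beta+6\eta.$$

*Proof.* We first describe $x(p)$ by duality. We then construct a potential that controls the running maxima, and bound its expected increase.

Let $\varphi(y)=\max_{x\ge0}(xy-\psi(x))$. Then $\varphi(y)=0$ for $y\le0$, and $\varphi(y)=\beta(e^y-1-y)$ for $y\ge0$. The maximum is attained at $x=\varphi'(y)=\beta(e^y-1)_+$.

Let $\mu(p)$ be the unique number with $\sum_a\varphi'(\eta p_a-\mu(p))=1$, and put $y_a(p)=\eta p_a-\mu(p)$. For $x\in\Delta(\mathcal A)$,
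$$\eta\langle x,p\rangle-\Psi(x)=\mu(p)+\sum_a\big(x_ay_a(p)-\psi(x_a)\big).$$
Maximizing term by term shows that $x_a(p)=\varphi'(y_a(p))$, and that the maximum value is
$$\Gamma(p)=\mu(p)+\sum_a\varphi(y_a(p)).$$
From its definition as a maximum, $\Gamma$ varies by at most $\eta$ on $[0,1]^n$.

The epigraph of $\mu$ is $\{(p,\nu):\sum_a\varphi'(\eta p_a-\nu)\le1\}$. This set is convex because $\varphi'$ is convex. Hence each $y_a$ is concave in $p$.

Write $B(y',y)=\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)$. Since $\sum_ax_a(p)=1$,
$$\sum_aB\big(y_a(p'),y_a(p)\big)=\Gamma(p')-\Gamma(p)-\eta\langle x(p),p'-p\rangle.\tag{11}$$

Now, for $k\ge\beta$ and $x\ge0$, define
$$H(x,k)=\begin{cases}(k+x^2/k)/2&\text{if }x\le k,\\ x&\text{if }x\ge k.\end{cases}$$
Then $H(x,\max\{k,x\})=H(x,k)$, and $k/2\le H(x,k)\le k$ when $x\le k$.

The function $\xi_k(y)=H(\varphi'(y),k)$ is nondecreasing and continuously differentiable, and it is constant for $y\le0$. For $y>0$, write $x=\varphi'(y)$, so that $\varphi''(y)=x+\beta$. Then
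$$\xi_k''(y)=\frac{(2x+\beta)(x+\beta)}k\le3\varphi''(y)\quad\text{if }x<k,\qquad\xi_k''(y)=\varphi''(y)\quad\text{if }x>k.$$
So $3\varphi-\xi_k$ is convex. For all $y,y'$, this gives
$$\xi_k(y')-\xi_k(y)\le\xi_k'(y)(y'-y)+3B(y',y).\tag{12}$$

Let $y^t_a=y_a(z^t)$ and $k^t_a=\max\{\beta,\max_{j\le t}x_a(z^j)\}$, and define the potential
$$\Phi_t=\sum_aH(x_a(z^t),k^t_a).$$
For $t\ge1$, replacing $k^t_a$ by $k^{t-1}_a$ does not change $\Phi_t$. By (11) and (12),
$$\Phi_t-\Phi_{t-1}\le\sum_a\xi'_{k^{t-1}_a}(y^{t-1}_a)\,(y^t_a-y^{t-1}_a)+3\Big(\Gamma(z^t)-\Gamma(z^{t-1})-\eta\langle x(z^{t-1}),z^t-z^{t-1}\rangle\Big).$$

Condition on the past. The coefficients in the first sum are known and nonnegative, and $y^t_a-y^{t-1}_a$ has nonpositive conditional mean by concavity. The inner product has conditional mean zero. Summing over $t$ gives
$$\mathbb E\Phi_T\le\mathbb E\Phi_0+3\,\mathbb E[\Gamma(z^T)-\Gamma(z^0)]\le1+n\beta+3\eta.$$
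Finally, $\sum_a\max_tx_a(z^t)\le\sum_ak^T_a\le2\Phi_T$. $\square$

## B Proof of the Lower Bound in Theorem 1(b)

**Claim.** *Let a proper, path-independent market with unit stakes have worst-case regret $R\le\kappa r/4$, where $0<r\le1/8$. Then $r\ge\frac18\min\{\sqrt{n\delta},(\delta L)^{1/3}\}$.*

*Proof.* A path-independent market pays the same expected amount for information whether it arrives at once or in small pieces. We show that paying for the pieces forces it to risk more.

Let $N=n\delta^{1/3}$. If $N\le64$, then $L^{1/3}\le2$ and (9) proves the claim. So assume $N>64$. By (9), $r\ge\delta^{1/3}/4$, and thus $nr\ge N/4\ge\sqrt{2+N}$. Set
$$J=\lfloor\log_2(nr)\rfloor\ge L/4,\qquad M=\lfloor1/(2r)\rfloor\ge1/(4r).$$
Since $M2^J\le n/2$, we can choose $M$ disjoint groups of $2^J$ actions, none containing action $n$.

A *tournament* on a group $A_0$ starts at $Z^0=c$. In step $j=1,\dots,J$, split $A_{j-1}$ into two equal halves by a fixed rule, and let a fair coin choose one of them as $A_j$. Obtain $Z^j$ from $Z^{j-1}$ by raising the coordinates in $A_j$ by $r/J$ and lowering those in $A_{j-1}\setminus A_j$ by $r/J$. This is a martingale with
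$$\|Z^j-c\|_\infty\le r\qquad\text{and}\qquad\max Z^J=\tfrac12+r.$$

Form a random history $h$ as follows. Start at $c$, run an independent tournament on each group in turn, return to $c$ after each, and finish at $p^*$. Every realization has total length $2rM+1/4\le5/4$, so it is short.

Fix one group, and let $G(q)=F(q,q)$. By path independence, the gain in step $j$ is $g_j=G(Z^j)-F(Z^{j-1},Z^j)$. Since $F$ is affine in its second argument,
$$\sum_{j=1}^J\mathbb Eg_j=\mathbb EG(Z^J)-G(c)=\mathbb E\big[G(Z^J)-F(c,Z^J)\big].$$
The right side is the expected gain from moving directly from $c$ to $Z^J$. By part 3 of Lemma 5, it is at least $\delta/8$.

Let $v^j$ be the gradient of $F(Z^j,\cdot)-F(Z^{j-1},\cdot)$. It is determined by this tournament's first $j$ coins. Lemma 4 gives $|v^j_a|\le2D_a(h)$ and
$$g_j\le\frac rJ\sum_{a\in A_{j-1}}|v^j_a|.$$

Put $A_{J+1}=\emptyset$. Given the first $j$ coins, each action of $A_{j-1}$ lies outside $A_{j+1}$ with probability at least $1/2$. Moreover, each action belongs to $A_{j-1}\setminus A_{j+1}$ for at most two values of $j$. Therefore
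$$\frac\delta8\le\frac rJ\sum_{j=1}^J\mathbb E\sum_{a\in A_{j-1}}|v^j_a|\le\frac{2r}J\sum_{j=1}^J\mathbb E\sum_{a\in A_{j-1}\setminus A_{j+1}}|v^j_a|\le\frac{8r}J\,\mathbb E\sum_{a\in A_0}D_a(h).$$

Sum over the $M$ groups and apply part 2 of Lemma 5. This gives $MJ\delta/(64r)\le r/2$. Hence
$$r^3\ge\frac{J\delta}{128}\ge\frac{\delta L}{512}.\qquad\square$$
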